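# Global uniqueness for linear complementarity problems over proper cones need not pass to the transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a proper cone $K\subseteq\mathbb R^n$, a matrix $M$ has the GUS-property on $K$ if the problem
$$x\in K,\quad y:=Mx+q\in K^*,\quad x^Ty=0$$
has exactly one solution for every $q$. On polyhedral cones and on the second-order cone, this property passes from $M$ to $M^T$. We show that on other cones even solvability can be lost. For every $n\ge5$ we give a second-order-cone representable cone and a GUS matrix with entries $0,\pm1$ whose transposed problem has no solution on an open set of vectors $q$. For every $n\ge4$, uniqueness can be lost on smooth, positively curved cones arbitrarily close to the second-order cone. On smooth, positively curved cones, the transpose of a GUS matrix always has nonempty connected solution sets, and it is GUS when $n=3$. For even $n$, the largest possible dimension of these sets is $n/2-1$.

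*MSC:* 90C33, 52A20

*Keywords:* GUS-property, Q-property, transpose, second-order cone, normal map

## 1. Introduction

Let $n\ge3$ and let $K\subseteq\mathbb R^n$ be a *proper cone*, that is, a closed, convex, pointed cone with nonempty interior. Its dual is $K^*:=\{y:x^Ty\ge0\ \forall x\in K\}$. For an $n\times n$ real matrix $M$ and $q\in\mathbb R^n$, let $\mathrm{SOL}(M,K,q)$ be the set of solutions $x$ of the linear complementarity problem
$$x\in K,\quad y:=Mx+q\in K^*\quad\text{and}\quad x^Ty=0.$$

**Definition 1.** The matrix $M$ has the *GUS-property* on $K$ if $\mathrm{SOL}(M,K,q)$ is a single point for all $q$. It has the *Q-property* if this set is nonempty for all $q$, and the *$R_0$-property* if $\mathrm{SOL}(M,K,0)=\{0\}$.

On the nonnegative orthant, GUS is equivalent to the positivity of all principal minors [2]. On a polyhedral cone, it is decided by the signs of the determinants of the compressions of $M$ to the spans of the faces (Robinson [9]). In both cases $M$ and $M^T$ behave alike.

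The basic non-polyhedral case is the second-order cone
$$\mathcal K^n:=\{(x_0,\bar x):x_0\ge|\bar x|\}.$$
Yang and Yuan [11, Corollary 2] proved that on $\mathcal K^n$, too, $M$ is GUS if and only if $M^T$ is. Balaji [1, Theorem 3] then showed that the following are equivalent, where the P-property is that of Gowda, Sznajder and Tao [5].

(B1) $M$ has the GUS-property on $\mathcal K^n$.

(B2) $M$ has the P-property, and $x^TMx\ge0$ and $x^TM^{-1}x\ge0$ on $\partial\mathcal K^n$.

(B3) $M^T$ has the P-property, and the same two inequalities hold.

(B4) $M^T$ has the GUS-property on $\mathcal K^n$.

He also showed that the P-property alone does not pass to the transpose [1, Example 3]. In his theorem, therefore, it is global uniqueness that brings about the symmetry between $M$ and $M^T$. We ask how far this symmetry extends to other cones.

There is a reason to expect it on every cone. The normal maps of $M$ and $M^T$ have the same Jacobian determinant, because the derivative of a metric projection is symmetric. Degree theory can turn local information on such maps into injectivity; for instance, Ma and Sun [7] prove an index theorem for them over arbitrary closed convex sets, and use it to study the Aubin property. We know of no earlier example of a GUS matrix whose transpose is not GUS.

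**Definition 2.** A proper cone $K$ is *smooth* if $\partial K\setminus\{0\}$ is a $C^\infty$ hypersurface whose second fundamental form has rank $n-2$ everywhere. Equivalently, a compact base of $K$ has a smooth boundary of positive curvature.

We prove the following.

- For every $n\ge5$ there are an explicit second-order-cone representable cone and a GUS matrix $M$ with entries $0,\pm1$ such that $M^T$ does not have the Q-property. For Gaussian $q$, the transposed problem is solvable with probability at most $(3/4)^{\lfloor n/5\rfloor}$ (Theorem 1).
- If $K$ is smooth and $M$ is GUS, then every set $\mathrm{SOL}(M^T,K,q)$ is nonempty, compact, connected and of dimension at most $(n-1)/2$. If $n=3$, then $M^T$ is GUS (Theorem 2).
- For every $n\ge4$ there are smooth cones, arbitrarily close to $\mathcal K^n$, on which some $M$ is GUS while a solution set of $M^T$ is a ball of dimension $\lfloor n/2\rfloor-1$ (Theorem 3).

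Thus, when $n\ge4$, the equivalence of (B1) and (B4) is destroyed by arbitrarily small smooth perturbations of the cone. The dimension bound is sharp for even $n$. For odd $n\ge5$ our upper and lower bounds differ by one.

### 1.1. Notations

(i) The Euclidean norm is $|\cdot|$, and we also write $x\cdot y$ for $x^Ty$. For real $t$, put $t^\pm:=\max(\pm t,0)$.

(ii) The metric projection onto $K$ is $\Pi$. A pair $(x,y)\in K\times K^*$ with $x\cdot y=0$ is called *complementary*.

(iii) The symbol $\dim$ denotes topological dimension, and $\mathcal H^j$ denotes $j$-dimensional Hausdorff measure.

### 1.2. Properties of the normal map

The *normal map* of $M$ is $F_M(u):=M\Pi u+u-\Pi u$. It is Lipschitz and positively homogeneous. See [3, 9] for background on (PR1)–(PR3).

**(PR1)** Every $u$ is uniquely $x-y$ with $(x,y)$ complementary, and then $F_M(u)=Mx-y$. The projection $\Pi$ maps $F_M^{-1}(-q)$ homeomorphically onto $\mathrm{SOL}(M,K,q)$. We have $F_M=M$ on $K$ and $F_M=I$ on $-K^*$.

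**(PR2)** If $F_M$ is injective, then by invariance of domain and homogeneity it is a homeomorphism of $\mathbb R^n$. So $M$ is GUS as soon as no problem has two solutions.

**(PR3)** If $M$ is $R_0$, then $F_M$ is proper and has a Brouwer degree, which is constant along paths of $R_0$ matrices. If also $x^TMx\ge0$ on $K$, the segment from $M$ to $I$ shows that the degree is $1$.

**(PR4)** Let $K$ be smooth. For $0\ne x\in\partial K$, let $y_x$ be the inner unit normal, $W_x$ the shape operator on $y_x^\perp$, and $M_x$ the compression of $M$ to $y_x^\perp$. The operator $W_x$ is symmetric and positive semidefinite with kernel $\mathbb Rx$.

The map $(x,s)\mapsto x-sy_x$, with $s>0$, is a diffeomorphism onto $U:=\mathbb R^n\setminus(K\cup-K^*)$. Differentiating $F_M(x-sy_x)=Mx-sy_x$ gives
$$\det F_M'=\frac{\det(M_x+sW_x)}{\det(I+sW_x)},\qquad \operatorname{rank}F_M'=1+\operatorname{rank}(M_x+sW_x).$$
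The numerator has degree at most $n-2$ in $s$, and its coefficient of $s^{n-2}$ is a positive multiple of $x^TMx$.

Put $\mathcal O:=\operatorname{int}K\cup U\cup-\operatorname{int}K^*$, an open set whose complement has measure zero. On $\mathcal O$ the maps $F_M$ and $F_{M^T}$ are smooth, and their derivatives have the same determinant and the same rank.

**(PR5)** We use four facts about dimension.

- (a) A separable metric space that is a countable union of closed sets of dimension at most $j$ has dimension at most $j$ [6, Chapter III].
- (b) If $C$ is compact, metric and nonempty, then $\dim(C\times[1,2])=\dim C+1$ [8].
- (c) If $\dim C\ge j$, then $\mathcal H^j(C)>0$ [6, Chapter VII].
- (d) Under a $C^\infty$ map, the image of the set where the derivative has rank at most $j$ has Hausdorff dimension at most $j$ [4, 3.4.3].

## 2. Results

### 2.1. A GUS matrix whose transpose lacks the Q-property

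Define
$$\mathcal C:=\{(a,t,w,\nu,\eta):a,t,\nu,\eta\ge0,\ -\sqrt{2\nu\eta}\le w\le\sqrt{2at}\},$$
$$\mathcal R:=\{(a,p_1,p_2,c):a,c\ge0,\ p_1^2+p_2^2\le2ac\}.$$
The cone $\mathcal C$ is a sum of two halves of second-order cones, and $\mathcal R$ is a rotated second-order cone, which is self-dual. Our example is
$$K_5:=\{(a,t,w,r,c):\ \exists\,\nu,\eta\ \text{ with }\ (a,t,w,\nu,\eta)\in\mathcal C,\ \ (a,t,r-\nu,c-\eta)\in\mathcal R\},$$
$$M_5:=\begin{bmatrix}0&0&0&0&1\\0&1&0&0&0\\1&0&1&0&0\\0&0&0&1&0\\-1&0&0&0&1\end{bmatrix}.$$
The cone $K_5$ is second-order-cone representable: it is a projection of a linear section of a product of second-order cones and half-lines.

**Lemma 1.** *The cone $K_5$ is proper. Let $x=(a,t,w,r,c)$ and $y=(\alpha,\tau,\omega,\rho,\gamma)$ be complementary for $K_5$.*

*(i) We have $a,t,c,\alpha,\rho,\gamma\ge0$ and $w\omega\le0$. There are $\lambda,\mu,\nu,\eta\ge0$ with*
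$$-\sqrt{2\nu\eta}\le w\le\sqrt{2at},\qquad-\sqrt{2\lambda\mu}\le\omega\le\sqrt{2\rho\gamma},\tag{1}$$
$$a\lambda=t\mu=\tfrac12w^+\omega^-,\qquad\gamma\eta=\rho\nu=\tfrac12w^-\omega^+.\tag{2}$$

*(ii) If $\sigma:=a+\gamma>0$, there are moreover real $T,S$ with*
$$t=aT,\quad\rho=\gamma S,\quad\tau-t=\mu-\sigma T,\quad r-\rho=\nu-\sigma S.\tag{3}$$
*Put $D:=\lambda-\eta+\frac12(\gamma-a)(T^2+S^2)$. Then $\alpha-c\ge D$ if $\gamma>0$, and $\alpha-c\le D$ if $a>0$.*

**Proof.** Let $\widehat K\subseteq\mathbb R^7$ be the closed convex cone of all $(x,\nu,\eta)$ occurring in the definition of $K_5$. Both constraints hold strictly at $x=(1,1,0,1,2)$, $\nu=\eta=1$. If $a=c=0$, the constraints give $t=w=\eta=0$ and $r=\nu\ge0$. Hence $K_5$ is pointed, and the projection of $\widehat K$ onto $K_5$ annihilates no nonzero vector of $\widehat K$. So $K_5$ is closed and proper.

The dual $\mathcal C^*$ consists of all $(\lambda,\mu,\omega,\rho,\gamma)$ with $\lambda,\mu,\rho,\gamma\ge0$ that satisfy the second part of (1). Necessity follows by testing against $(a,t,\sqrt{2at},0,0)$ and $(0,0,-\sqrt{2\nu\eta},\nu,\eta)$. For sufficiency, write the inner product as
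$$(a\lambda+t\mu-w^+\omega^-)+(\nu\rho+\eta\gamma-w^-\omega^+)+w^+\omega^++w^-\omega^-.$$
All four terms are nonnegative, the first two by the arithmetic–geometric mean inequality. If the sum vanishes, then (2) holds and $w\omega\le0$.

Since the constraints are strictly feasible, $\widehat K^*$ is the image of $\mathcal C^*\times\mathcal R$ under the transpose of the constraint map [10, Corollary 16.3.2]. Also $y\in K_5^*$ if and only if $(y,0,0)\in\widehat K^*$. Therefore $y\in K_5^*$ if and only if, for some $\lambda,\mu$,
$$(\lambda,\mu,\omega,\rho,\gamma)\in\mathcal C^*,\qquad(\alpha-\lambda,\tau-\mu,\rho,\gamma)\in\mathcal R.$$
Now $x\cdot y$ is the sum of the inner products in $\mathcal C$ and in $\mathcal R$, so both vanish. This proves (i).

For (ii), orthogonality in $\mathcal R$ and $a+\gamma>0$ give a vector $\theta\in\mathbb R^2$ with
$$(t,r-\nu)=a\theta,\quad(\tau-\mu,\rho)=-\gamma\theta,\quad c-\eta\ge\tfrac12a|\theta|^2,\quad\alpha-\lambda\ge\tfrac12\gamma|\theta|^2.$$
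The first inequality is an equality if $\gamma>0$, and the second is an equality if $a>0$. Writing $\theta=(T,-S)$ proves (ii). □

The next lemma compares the values of $D$ at two complementary pairs.

**Lemma 2.** *Let $0\le a<a'$ and $0\le\gamma'<\gamma$. Put $\sigma:=a+\gamma$ and $\delta:=\gamma-a$, define $\sigma',\delta'$ likewise, and assume $\delta-\delta'>2|\sigma-\sigma'|$. Suppose that $\lambda,\mu,\mu',T'\ge0$ and $T\in\mathbb R$ satisfy*
$$aT\ge0,\qquad\mu-\sigma T=\mu'-\sigma'T',\qquad a\lambda=a\mu T\ge a'\mu'T'.$$
*Then*
$$\lambda+\tfrac12\delta T^2\ge\mu'T'+\tfrac12\delta'T'^2,$$
*and equality is possible only if $\lambda=T=0$.*

**Proof.** Let $\kappa:=\mu-\sigma T$, and put
$$X:=\sigma T,\quad X':=\sigma'T',\quad X_0:=\kappa^-,\quad p:=\frac{\delta}{2\sigma^2},\quad p':=\frac{\delta'}{2\sigma'^2},\quad m:=\mu'T'.$$
Then $X'\ge X_0$ and $m=X'(X'+\kappa)/\sigma'$. We must prove $\lambda+pX^2\ge m+p'X'^2$.

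Along the segment from $(\sigma',\delta')$ to $(\sigma,\delta)$, the second coordinate never exceeds the first in absolute value. Differentiating the quotient that defines $p$ along this segment, and using $\delta-\delta'>2|\sigma-\sigma'|$, gives $p>p'$.

The function $Y\mapsto Y(Y+\kappa)$ increases strictly from $0$ on $[X_0,\infty)$. Let $Y\ge X_0$ solve $Y(Y+\kappa)/\sigma=m$. We claim that $Y=\vartheta X'$ for some $\vartheta$ between $1$ and $\sigma/\sigma'$. If $m=0$, then $Y=X_0=X'$. If $m>0$, the ratios $Y/X'$ and $(Y+\kappa)/(X'+\kappa)$ lie on the same side of $1$ and have product $\sigma/\sigma'$. This proves the claim.

The inequality $p\vartheta^2>p'$ holds at $\vartheta=1$. It holds at $\vartheta=\sigma/\sigma'$ because $\delta>\delta'$. So it holds in between, and
$$pY^2\ge p'X'^2,\quad\text{strictly unless }X'=0.\tag{4}$$

It remains to show that $\lambda+pX^2\ge m+pY^2$. There are two cases.

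(A) Let $a>0$. Then $X\ge X_0$ and $X(X+\kappa)/\sigma=\lambda\ge m$, so $X\ge Y$. The function $Z\mapsto Z(Z+\kappa)/\sigma+pZ^2$ has derivative
$$\big((Z+\kappa)+Z(1+\delta/\sigma)\big)/\sigma,$$
which is nonnegative on $[X_0,\infty)$. The inequality follows.

(B) Let $a=0$. Then $m=0$, $Y=X_0$ and $p>0$. Since $X=\mu-\kappa\ge-\kappa$, we have $X^2\ge X_0^2$, and the inequality follows again.

If equality holds in the lemma, then $X'=0$ by (4). Hence $\kappa=\mu'\ge0$ and $\lambda+\frac12\delta T^2=0$. In case (A) we have $\lambda=(\sigma T+\kappa)T\ge\sigma T^2$, and in case (B) we have $\delta>0$. In both cases $\lambda=T=0$. □

**Theorem 1.** *The following are true.*

*(i) $M_5$ has the GUS-property on $K_5$.*

*(ii) $\mathrm{SOL}(M_5^T,K_5,q)$ is empty whenever $q_1<0$ and $q_3\ge0$.*

*(iii) For every $n\ge5$ there are a second-order-cone representable proper cone $K\subseteq\mathbb R^n$ and a GUS matrix $M$ with entries $0,\pm1$ such that, for standard Gaussian $q$, the set $\mathrm{SOL}(M^T,K,q)$ is nonempty with probability at most $(3/4)^{\lfloor n/5\rfloor}$.*

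**Proof.** We first prove (i). The equation $y=M_5x+q$ reads
$$\alpha=c+q_1,\quad\tau=t+q_2,\quad\omega=a+w+q_3,\quad\rho=r+q_4,\quad\gamma=c-a+q_5.$$
Let $(x,y)$ and $(x',y')$ be two complementary pairs that satisfy it. Write $\Delta a:=a-a'$, and similarly for the other variables. Since $\Delta x\cdot\Delta y=-x\cdot y'-x'\cdot y\le0$, we get
$$(\Delta t)^2+(\Delta r)^2+(\Delta c)^2+\Delta w\,\Delta\omega\le0.\tag{5}$$
If $\Delta a=0$, then $\Delta\omega=\Delta w$, and (5) gives $x=x'$. Otherwise we may assume $h:=a'-a>0$, and we derive a contradiction.

We have $\Delta w-\Delta\omega=h$. So (5) gives
$$\Delta w\ge0\ge\Delta\omega,\qquad|\Delta c|\le h/2.$$
With $\sigma=a+\gamma$ and $\delta=\gamma-a$, it follows that
$$\Delta\gamma=h+\Delta c>0,\qquad\Delta\delta=2h+\Delta c>h\ge2|\Delta c|=2|\Delta\sigma|.$$
In particular $\gamma>0$ and $a'>0$, so Lemma 1(ii) applies to both pairs. By (2) and (3), we have $T',S\ge0$, $\lambda'=\mu'T'$ and $\eta=\nu S$.

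Since $w\ge w'$ and $\omega\le\omega'$, the identities (2) give
$$a\lambda=a\mu T\ge a'\mu'T',\qquad\gamma'\eta'=\gamma'\nu'S'\ge\gamma\nu S.$$
By (3),
$$\mu-\sigma T=q_2=\mu'-\sigma'T',\qquad\nu'-\sigma'S'=-q_4=\nu-\sigma S.$$
Also $aT=t\ge0$ and $\gamma'S'=\rho'\ge0$. We now apply Lemma 2 twice. The first application is as stated. In the second, $(\gamma',a',\eta',\nu',S')$ replaces $(a,\gamma,\lambda,\mu,T)$, and $(\gamma,a,\nu,S)$ replaces $(a',\gamma',\mu',T')$. We obtain
$$\lambda+\tfrac12\delta T^2\ge\lambda'+\tfrac12\delta'T'^2,\qquad\eta'-\tfrac12\delta'S'^2\ge\eta-\tfrac12\delta S^2.\tag{6}$$
Adding these gives $D\ge D'$. On the other hand, Lemma 1(ii) gives
$$D\le\alpha-c=q_1=\alpha'-c'\le D'.$$
So both inequalities in (6) are equalities, and Lemma 2 yields $\lambda=T=0$ and $\eta'=S'=0$. Then $t=\rho'=0$, and (1) gives $w\le0\le w'$ and $\omega'\le0\le\omega$. Hence $h=\Delta w-\Delta\omega\le0$, a contradiction. By (PR2), this proves (i).

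We now prove (ii). A solution of the transposed problem satisfies $\alpha=w-c+q_1$ and $\omega=w+q_3$. Since $\alpha,c\ge0$ and $q_1<0$, we get $w>0$. Since $q_3\ge0$, we then get $\omega>0$. This contradicts $w\omega\le0$.

For (iii), let $K$ be the product of $\lfloor n/5\rfloor$ copies of $K_5$ and an orthant. Let $M$ be the corresponding direct sum of copies of $M_5$ and an identity matrix. By (ii), the five-dimensional blocks of the transposed problem are unsolvable independently, each with probability at least $1/4$. □

**Example 1.** Let $q=(-1,0,0,0,0)$. The vector $x=(1,0,-1,0,1)$ lies in $K_5$, as one sees by taking $\nu=3/4$ and $\eta=2/3$. It satisfies $M_5x+q=0$, so it is the unique solution for $M_5$. For $M_5^T$ and the same $q$ there is no solution.

### 2.2. What passes to the transpose on a smooth cone

We begin with a standard kind of degree argument. A point of $U$ is called *singular* for a matrix $A$ if $\det F_A'=0$ there.

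**Lemma 3.** *Let $K$ be smooth, and let $A$ be a nonsingular $R_0$ matrix with $\deg F_A=1$. Suppose that $\det F_A'>0$ on a dense subset of $\mathcal O$.*

*(i) Every fibre of $F_A$ is nonempty, compact and connected. Almost every fibre is a single point.*

*(ii) A fibre with more than one point consists of singular points of $U$ and at most two further points.*

*(iii) If $F_A$ is injective on the set of singular points, then $A$ is GUS.*

**Proof.** Write $F=F_A$. The fibres are compact because $F$ is proper, and nonempty because its degree is $1$. By continuity, $\det F'\ge0$ on $\mathcal O$.

Call a value *good* if it is a regular value of $F|_{\mathcal O}$ and does not lie in $F(\mathbb R^n\setminus\mathcal O)$. By Sard's theorem and the Lipschitz property, almost every value is good. At a good value the degree counts the preimages, so there is exactly one.

Let $V$ be bounded and open, and let $v\in F(V)\setminus F(\partial V)$. There are points of $V$ with $\det F'>0$ whose images are arbitrarily close to $v$. So $F(V)$ contains good values arbitrarily close to $v$, and $\deg(F,V,v)\ge1$. If a fibre were the union of two disjoint nonempty compact sets, additivity of the degree would now give $\deg F\ge2$. This proves (i).

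A connected fibre with more than one point has no isolated point, so all its points in $U$ are singular. The map $F$ is injective on $K$ and on $-K^*$. This proves (ii). Under the hypothesis of (iii), such a fibre would be finite, which is impossible. □

**Theorem 2.** *Let $K\subseteq\mathbb R^n$ be a smooth cone and let $M$ have the GUS-property on $K$.*

*(i) For every $q$, the set $\mathrm{SOL}(M^T,K,q)$ is nonempty, compact and connected. For almost every $q$ it is a single point.*

*(ii) For every $q$, $\dim\mathrm{SOL}(M^T,K,q)\le(n-1)/2$.*

*(iii) If $n=3$, then $M^T$ has the GUS-property.*

**Proof.** The map $F_M$ is a homeomorphism that is the identity on an open set. Hence $M$ is nonsingular and $\det F_M'\ge0$ on $\mathcal O$. Since $F_M$ is open, Sard's theorem shows that $\det F_M'>0$ on a dense subset of $\mathcal O$. By (PR4), the same holds for $F_{M^T}$. Letting $s\to\infty$ in (PR4) gives $x^TMx\ge0$ on $\partial K$.

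Let $0\ne x\in\partial K$. The vector $Mx$ is not a multiple of $y_x$, since otherwise $F_M$ would map the two-dimensional set $\{tx-sy_x:t,s>0\}$ into a line. If $x^TMx=0$, then $x$ minimizes the quadratic form on $\partial K$, so
$$(M+M^T)x\in\mathbb Ry_x.\tag{7}$$
It follows that $M^Tx$ is not a multiple of $y_x$ either. As $M^T$ is nonsingular, it is therefore $R_0$.

Next we compute the degree. Solving the problem for $M$ with some $q\in-\operatorname{int}K^*$ gives $v\in K$ with $Mv\in\operatorname{int}K^*$. Since $v^TMv>0$, there is a symmetric positive definite matrix $G$ with $Gv=Mv$. Put $A_t:=(1-t)M^T+tG$ for $0<t\le1$.

For nonzero $x\in\partial K$ we have $x^TA_tx>0$. For $x\in\operatorname{int}K$ we have $v^TA_tx=x^TMv>0$, so $A_tx\ne0$. Thus every $A_t$ is $R_0$, and $\deg F_{M^T}=\deg F_G=1$. Now (i) follows from Lemma 3.

We prove (ii). Let $Z$ be a fibre of $F_{M^T}$ with $\dim Z\ge k\ge1$. It is not the fibre over $0$, so it meets each ray at most once. Let $Z_k$ be the set of points of $Z\cap U$ where $\operatorname{rank}F_{M^T}'\le n-k$. Near any other point of $Z\cap U$, the fibre lies in a submanifold of dimension at most $k-1$. Also $Z\setminus U$ is finite. By (PR5)(a), some compact set $C\subseteq Z_k$ has $\dim C\ge k$.

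The set $\widetilde C:=\{tu:u\in C,\ 1\le t\le2\}$ is homeomorphic to $C\times[1,2]$. Since $F_M$ is a homeomorphism, (PR5)(b) and (c) give $\mathcal H^{k+1}(F_M(\widetilde C))>0$. By (PR4) and homogeneity, $F_M'$ has rank at most $n-k$ on $\widetilde C$. So (PR5)(d) gives $k+1\le n-k$, which is (ii).

Finally let $n=3$. Then $\det(M_x+sW_x)$ is affine in $s$ and nonnegative for $s>0$. If it vanishes at some $s>0$, it vanishes identically, so $x^TMx=0$ and $\det M_x=0$. By (7), in an orthonormal basis of $y_x^\perp$ that begins with $x/|x|$,
$$M_x=\begin{bmatrix}0&-b\\b&*\end{bmatrix}.$$
Hence $b=0$ and $Mx\in\mathbb Ry_x$, which was excluded above. So there are no singular points, and Lemma 3(iii) proves (iii). □

### 2.3. Smooth cones near the second-order cone

Fix $k\ge1$. We write vectors of $\mathbb R^{2k}$ as $\omega=(\xi,\eta)$ or $v=(a,b)$, with both blocks in $\mathbb R^k$. Put
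$$v^\perp:=(-b,a),\qquad E:=\begin{bmatrix}0&0\\I_k&0\end{bmatrix}.$$

Choose a smooth function $\beta$ with $0\le\beta'\le1$ such that $\beta(t)=0$ exactly for $t\le1$, and $\beta(t)=t-2$ for $t\ge3$. Define
$$T(\omega):=\beta(|\xi|^2)+|\eta|^2,\qquad\ell:=\sqrt{T/(1+T)},\qquad L:=\log(1+T).$$
Then $L\ge\ell^2$ and $|\omega|^2\le2(1+T)$. The functions $T$ and $\ell$ vanish exactly on the $k$-ball
$$\Gamma:=\{(\xi,0):|\xi|\le1\}.$$

**Lemma 4.** *There are a smooth even function $P$ on $\mathbb R^{2k}$, a compact set $D\supseteq\Gamma$ and constants $c,C>0$ with the following properties.*

*(i) $P=\xi\cdot\eta$ outside $D$.*

*(ii) On $D$, each of $|\eta|$, $|P|$, $|\nabla P|$ and $\|P''\|$ is at most $C\ell$.*

*(iii) For all $\omega$ and all $v=(a,b)$,*
$$Q(v):=2|a|^2-(P''(\omega)v)\cdot v^\perp\ge c\,(|a|^2+\ell^2|b|^2).$$

**Proof.** Let $\psi$ be smooth and nondecreasing, with $\psi(t)=t$ for $t\le1/2$ and $\psi(t)=1$ for $t\ge2$. Put $\theta:=\xi\cdot\eta$. For a small $\delta>0$, define
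$$P:=\theta\,\psi(\delta L),\qquad D:=\{\delta L\le2\}.$$
Then (i) is clear.

We prove (iii). Here the constants $C$ do not depend on $\delta$. In terms of the blocks of $P''$,
$$Q(v)=2|a|^2-a^TP_{\eta\xi}a+b^TP_{\xi\eta}b+b^T(P_{\xi\xi}-P_{\eta\eta})a.$$
The Hessian of $T$ is bounded and $|\nabla T|\le2|\omega|$. Hence
$$|\nabla L|\le\frac{2|\omega|}{1+T},\qquad\|L''\|\le\frac C{1+T}.$$

Where $\delta L\ge1/2$, these bounds give $P''=\psi(\delta L)(E+E^T)+O(\delta)$, with $1/2\le\psi(\delta L)\le1$. So $Q(v)\ge|v|^2/4$ there, once $\delta$ is small.

Where $\delta L<1/2$, we have $P=\delta\theta L$. With $\beta'=\beta'(|\xi|^2)$,
$$b^T(\theta L)_{\xi\eta}b=L|b|^2+\frac{2(\eta\cdot b)^2+2\beta'(\xi\cdot b)^2}{1+T}-\frac{4\beta'\theta(\xi\cdot b)(\eta\cdot b)}{(1+T)^2}.$$
Since $|\theta|\le1+T$ and $\beta'\le\sqrt{\beta'}$, the right side is at least $L|b|^2$. It is also at most $(L+C)|b|^2$. The blocks $(\theta L)_{\xi\xi}$ and $(\theta L)_{\eta\eta}$ have norm at most $C|\xi||\eta|/(1+T)\le C\ell$. Therefore, for small $\delta$,
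$$Q(v)\ge(\tfrac32-C\delta)|a|^2+\delta\ell^2|b|^2-C\delta\ell|a||b|\ge|a|^2+\tfrac12\delta\ell^2|b|^2.$$
This proves (iii). We now fix $\delta$.

For (ii), write $P=\theta\,T\varphi(T)$ with $\varphi$ smooth. Because $T$ is nonnegative with bounded Hessian, Glaeser's inequality gives $|\nabla T|\le C\sqrt T$. On $D$ we also have $|\eta|,|\theta|\le C\sqrt T$ and $\sqrt T\le C\ell$. The product rule now gives (ii). □

**Theorem 3.** *Let $n\ge4$ and $1\le k\le n/2-1$. For all sufficiently small $\varepsilon>0$ there are a norm $N_\varepsilon$ on $\mathbb R^{n-1}$ and an $n\times n$ matrix $M_\varepsilon$ with the following properties.*

*(i) The cone $K_\varepsilon:=\{(x_0,\bar x):x_0\ge N_\varepsilon(\bar x)\}$ is smooth. As $\varepsilon\to0$, the norm $N_\varepsilon$ tends to the Euclidean norm in $C^\infty$ on the unit sphere.*

*(ii) $M_\varepsilon$ has the GUS-property on $K_\varepsilon$.*

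*(iii) For some $q$, the set $\mathrm{SOL}(M_\varepsilon^T,K_\varepsilon,q)$ is homeomorphic to a closed $k$-dimensional ball.*

**Proof.** We omit the subscript $\varepsilon$. Write $x=(x_0,z,w)$ with $z\in\mathbb R^{n-1-2k}$ and $w\in\mathbb R^{2k}$. Put
$$A:=-I+2\varepsilon E,\quad H:=I-\varepsilon(E+E^T),\quad B:=E-E^T,\quad M:=I_{n-2k}\oplus A.$$
Then $A=-H+\varepsilon B$ and $\det M=1$.

Let $\lambda>0$ be small; it will be fixed below, independently of $\varepsilon$. Define
$$p(\omega):=\lambda^2P(\omega/\lambda),\qquad g(\omega):=\tfrac12|\omega|^2-\varepsilon p(\omega),\qquad h(\omega):=g(\omega)-\tfrac12\omega^TH\omega.$$
The function $h$ is supported in $\lambda D$, and it equals $\varepsilon$ times a function independent of $\varepsilon$. Set
$$N(z,w)^2:=|z|^2+w^THw+2|z|^2h(w/|z|),$$
where the last term is $0$ if $z=0$. This function is smooth away from the origin. For fixed $\lambda$ it tends to $|z|^2+|w|^2$ in $C^\infty$ on the sphere. So its Hessian is positive definite for small $\varepsilon$, and (i) follows.

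The points of $U$ are the differences $x-y$ with
$$x=(N,\bar x),\qquad y=s(N,-N\nabla N),\qquad\bar x=(z,w)\ne0,\quad s>0.$$
This $s$ differs from the one in (PR4) by a positive factor depending on $x$. Put $\sigma:=s-1$. The main task is to show that every singular point lies in
$$\Sigma:=\{s=1,\ z\ne0,\ w/|z|\in\lambda\Gamma\}.$$

*Step 1: there is no singular point with $z=0$ or $w/|z|\notin\lambda D$.* Near such a point $N^2=|z|^2+w^THw$, and
$$Mx-y=\big(-\sigma N,\ (1+s)z,\ (\sigma H+\varepsilon B)w\big).$$
A vector $(\dot s,\dot z,\dot w)$ in the kernel of the derivative satisfies
$$\dot sN+\sigma\dot N=0,\qquad(1+s)\dot z+\dot sz=0,\qquad(\sigma H+\varepsilon B)\dot w+\dot sHw=0.$$
The matrix $\sigma H+\varepsilon B$ is nonsingular, so a nonzero kernel vector can be scaled to have $\dot s=-1$. Then $\dot z=z/(1+s)$ and $Hw=(\sigma H+\varepsilon B)\dot w$. Since $B$ is skew-symmetric,
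$$0=N^2-\sigma N\dot N=\frac{2|z|^2}{1+s}+\varepsilon^2|H^{-1/2}B\dot w|^2.$$
This forces $z=0$ and $\dot w=0$, hence $w=0$, which is a contradiction.

*Step 2: a singular point with $\omega:=w/|z|\in\lambda D$ lies in $\Sigma$.* Put
$$\zeta:=|z|,\qquad\iota:=z/\zeta,\qquad\rho:=\sqrt{1+2g},\qquad e:=2g-\omega\cdot\nabla g.$$
Then
$$Mx-y=\zeta\big(-\sigma\rho,\ (1+s(1+e))\iota,\ A\omega+s\nabla g\big).\tag{8}$$
Take a nonzero vector $(\dot\zeta,\dot\iota,\dot s,v)$ in the kernel of the derivative, where $v=\dot\omega$. As $e$ is small and $\dot\iota\perp\iota$, the second block of (8) gives $\dot\iota=0$. Put
$$t:=\dot\zeta/\zeta,\qquad j:=\nabla g\cdot v/\rho^2,\qquad r:=A\omega+\nabla g=\varepsilon(2E\omega-\nabla p).$$
The first block gives $\dot s=-\sigma(t+j)$. Substituting this into the other two blocks yields
$$(2+e)t=\sigma(1+e)j-s\nabla e\cdot v,\tag{9}$$
$$\varepsilon(2E-P'')v+\sigma(I-\varepsilon P'')v+tr-\sigma j\nabla g=0.\tag{10}$$
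Here and below, $P''$ and $\ell$ are evaluated at $\omega/\lambda$.

If $v=0$, then $t=\dot s=0$. So we may assume that $v=(a,b)$ is a unit vector. Put $\Theta:=|a|+\ell\le2$.

We have $e=-\varepsilon(2p-\omega\cdot\nabla p)$ and $\nabla e=-\varepsilon(\nabla p-p''\omega)$. By Lemma 4(ii), the $\eta$-block of $\nabla g$ has norm at most $C\lambda\ell$, and
$$|\nabla g|\le C\lambda,\qquad|j|\le C\lambda\Theta,\qquad|e|\le C\varepsilon\lambda^2,\qquad|\nabla e|\le C\varepsilon\lambda\ell,$$
$$|r|\le C\varepsilon\lambda,\qquad|r\cdot v^\perp|\le C\varepsilon\lambda\Theta.$$
The constants are independent of $\varepsilon$ and $\lambda$ when both are small.

Since $s\le1+|\sigma|$, equation (9) gives $|t|\le C\lambda\Theta(|\sigma|+\varepsilon)$. Taking norms in (10), we get
$$|\sigma|\le C\varepsilon\Theta+C(\varepsilon+\lambda^2)|\sigma|.$$
Hence, for small $\varepsilon$ and $\lambda$,
$$|\sigma|\le C\varepsilon\Theta,\qquad|t|\le C\varepsilon\lambda\Theta.\tag{11}$$

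Now take the inner product of (10) with $v^\perp$. The term $\sigma v$ drops out, and we obtain
$$\varepsilon Q(v)=\sigma\varepsilon(P''v)\cdot v^\perp-t\,r\cdot v^\perp+\sigma j\,\nabla g\cdot v^\perp\le C\varepsilon(\varepsilon+\lambda^2)\Theta^2.$$
On the other hand, Lemma 4(iii) gives
$$Q(v)\ge c\max(|a|^2,\ell^2)\ge c\,\Theta^2/4.$$
Fix $\lambda$ so small that $C(\varepsilon+\lambda^2)<c/4$ for all small $\varepsilon$. Then $\Theta=0$. So $\omega\in\lambda\Gamma$, and $\sigma=0$ by (11). This completes Step 2.

*Step 3: proof of (ii).* For $x\in K$ and small $\varepsilon$,
$$x^TMx=x_0^2+|z|^2-w^THw\ge(x_0^2-N^2)+|z|^2\ge0.$$
A nonzero element of $\mathrm{SOL}(M,K,0)$ would therefore have $z=0$ and $x_0=N$, with $Mx=s(x_0,0,-Hw)$ for some $s\ge0$. This gives $s=1$ and $Bw=0$, so $x=0$. Thus $M$ is $R_0$, and $\deg F_M=1$ by (PR3).

Let $x\in\partial K$ have $z\ne0$ and $w\notin\mathbb R^k\times\{0\}$. By Steps 1 and 2, the polynomial $\det(M_x+sW_x)$ has no positive root. Its leading coefficient is positive, because $x^TMx\ge|z|^2$. Such $x$ are dense in $\partial K$, and $\det M=1$. So $\det F_M'>0$ on a dense subset of $\mathcal O$.

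On $\Sigma$ we have $w=(\xi,0)$, $e=0$ and $\nabla g=\omega$. Hence
$$Mx-y=\big(0,\ 2z,\ (0,2\varepsilon\xi)\big),\qquad M^Tx-y=(0,\ 2z,\ 0).\tag{12}$$
The first formula shows that $F_M$ is injective on $\Sigma$. By Lemma 3(iii), $M$ is GUS.

*Step 4: proof of (iii).* Fix a unit vector $\iota$ and let $q:=(0,-2\iota,0)$. By the second formula in (12), the points of $\Sigma$ in $F_{M^T}^{-1}(-q)$ correspond to the solutions
$$x=\big(\sqrt{1+|\xi|^2},\ \iota,\ (\xi,0)\big),\qquad|\xi|\le\lambda.$$
These form a closed $k$-ball. The proof of Theorem 2 shows that Lemma 3 applies to $M^T$, and $M^T$ has the same singular points as $M$. So the solution set is connected and has at most two points outside this ball. It therefore equals the ball. □

In Theorem 3, the matrices $M$ and $M^T$ have the same quadratic form, and so do their inverses. All their compressions to subspaces have the same determinants, and their normal maps have the same Jacobian determinant. Consequently, no criterion that uses only these data characterizes the GUS-property on all smooth cones.

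Theorems 2 and 3 together give the following.

**Corollary 1.** *The GUS-property passes to the transpose on every smooth cone in $\mathbb R^n$, $n\ge3$, if and only if $n=3$. Let $d(n)$ be the largest dimension of $\mathrm{SOL}(M^T,K,q)$ over all smooth cones $K\subseteq\mathbb R^n$, all GUS matrices $M$ on $K$ and all $q$. Then $d(3)=0$, and*
$$d(n)=\frac n2-1\quad(n\ge4\text{ even}),\qquad\frac{n-3}2\le d(n)\le\frac{n-1}2\quad(n\ge5\text{ odd}).$$

We have not determined $d(n)$ for odd $n\ge5$. Nor have we decided whether the loss of solvability in Theorem 1 can occur in dimension less than five. By Theorem 2, it cannot occur on a smooth cone in any dimension.
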